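# Current Sharing in Voltage-Constrained Parallel DC-DC Converters with a Single Voltage Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether parallel buck converters can share a load in prescribed proportions when only the bus voltage is measured. This voltage must stay within $\pm w$ of its setpoint $V^*$, and the load, the input voltages and the filter parameters are all unknown. We use the averaged model with positive filter resistances, an exact voltage measurement, and duty ratios that are feasible at steady state but unrestricted in transients. The answer depends on the time constants $L_i/R_i$. If two of them coincide, no controller works for all nearby plants. If they are pairwise distinct, one time-varying high-gain controller keeps the constraint and achieves exact asymptotic regulation and sharing for every undisturbed ZIP load. We also find the cost of an unknown load ripple of amplitude $\delta$. When $\delta/w$ and $w/V^*$ are small, the least worst-case, time-averaged sharing error of converter $i$ over nearby plants is $K_iV^*\delta/w$ to leading order. The constant $K_i$ depends only on the time constants and the sharing ratios.

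## I. Introduction

A parallel DC-DC converter system has to regulate its bus voltage and divide the load current among its units. Controllers with stability guarantees exist for resistive loads [1] and for nonlinear loads, including those with constant impedance, current and power (ZIP) parts [2], [3]. Transient voltage bounds are enforced in [4], and general parallel actuators are treated in [5]. All these designs feed back the output of each unit.

In [6], Bahrami considers an unknown ZIP load, unknown circuit parameters and a hard voltage window. A distinctive feature of that barrier-function-based design is that the input voltages are not measured, although the $n$ converter currents still are. This raises the question studied here: can the current sensors be removed as well?

Voltage-only regulation of a single converter is known, see e.g. [7], but there no sharing problem arises. Sharing without current sensors has been demonstrated for multiphase converters, whose phases have a common source [8]–[10]. The closest of these works is [8], which perturbs the duty ratios and measures the input and output voltages. Perturbations are also used in [11] to estimate the parameters of droop-controlled microgrids.

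Independent unknown sources create a new difficulty. At a constant bus voltage, a constant current circulating between two converters is invisible. It can only be found by moving the bus voltage, which is what the constraint restricts. The contributions of this paper, under the modeling assumptions of Section II, are as follows:

- In comparison to [6], we reduce the number of measured signals from $n+1$ to one whenever the time constants $L_i/R_i$ are pairwise distinct. Unlike [8]–[10], we do not need a common source. We also prove that the condition on the time constants cannot be dropped.
- Under small load ripple, we prove a lower bound on the time-averaged sharing error of every voltage-only controller. The bound is inversely proportional to the width of the voltage window.
- We show that the constant in this bound is sharp for narrow windows. One controller attains it for $n-1$ converters at once, without knowing the plant or the ripple amplitude.

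To our knowledge, both the criterion and the trade-off are new. The tools are known. Our voltage loop combines the barrier function of [6] with the input filter of derivative-free funnel control [12], [13] and a funnel that shrinks to zero [14]. Indistinguishable plants and dual extremal experiments are standard in worst-case identification and optimal recovery [15]–[17].

Section II states the problem and proves the limits. Section III develops the controller, Section IV evaluates the bounds, and Section V concludes.

*Notation:* $\iota=\sqrt{-1}$, and $\|\cdot\|_1$ is the norm of $L^1(0,\infty)$. For a stable proper transfer function $G$, $G[x]$ is the response to $x$ from rest. The symbol $\doteq$ denotes equality up to the free response of a stable linear system. Units are arbitrary but fixed.

## II. Problem Formulation

### A. DC microgrid dynamics

As in [6], $n\ge2$ converters feed a common bus:

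$$C\dot V=I_t-f(V)-d(t),\qquad I_t=\sum_i I_i,\tag{1}$$

$$L_i\dot I_i=-V-R_iI_i+E_iu_i .\tag{2}$$

Here $V$ is the bus voltage, $I_i$ is a filter current, $u_i$ is a duty ratio and $E_i$ is an input voltage. The load curve $f$ is locally Lipschitz on $(0,\infty)$. A ZIP load is the case $f(V)=G_lV+I_l+P_l/V$. The ripple $d$ is Lipschitz, with $|d|\le\delta$.

We call $\mathcal P=(C,f,(L_i,R_i,E_i)_i)$ the plant, and we write $\tau_i=L_i/R_i$.

### B. Control objective

A setpoint $V^*$, a tolerance $0<w\le V^*/2$ and ratios $r_i>0$ with $\sum_i r_i=1$ are given. Let $I_L^*=f(V^*)$.

**Assumption 1.** The constants $C,L_i,R_i,E_i$ are positive, and the steady-state duty ratios $u_i^*=(V^*+r_iR_iI_L^*)/E_i$ lie in $(0,1)$. The plant, $d$ and $\delta$ are unknown.

As in [6], $u_i$ is not saturated in transients. A *voltage-only controller* is any deterministic rule that computes $u(t)$ from $t$ and the values of $V$ on $[0,t]$. It should satisfy the constraint

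$$v_{\min}:=V^*-w<V(t)<V^*+w\qquad(t\ge0)\tag{3}$$

and, when $d=0$, achieve

$$V\to V^*,\qquad I_i\to r_iI_L^*.\tag{4}$$

Define $m_i\in\mathbb R^n$ by $m_{ii}=1-r_i$ and $m_{ij}=-r_i$ for $j\neq i$, so that $I_i-r_iI_t=\sum_jm_{ij}I_j$. The time-averaged sharing error is

$$\mathcal E_i=\limsup_{t\to\infty}\frac1t\int_0^t|I_i-r_iI_t|\,dt'.$$

Note that (4) implies $\mathcal E_i=0$.

### C. Limits of voltage-only control

Let $F_j(s)=1/(\tau_js+1)$, with impulse response $\phi_j(t)=\tau_j^{-1}e^{-t/\tau_j}$. For pairwise distinct time constants, define

$$\|x\|_\tau=\max\Big\{x^\top q:\ \Big\|\sum_jq_j\phi_j\Big\|_1\le1\Big\},\qquad K_i=\|m_i\|_\tau,\qquad B_i=\prod_{j\ne i}\frac{\tau_i+\tau_j}{|\tau_i-\tau_j|}.\tag{5}$$

**Lemma 1.** Let the time constants be pairwise distinct.

(i) For all $q$, $|q_i|\le2B_i\|\sum_jq_j\phi_j\|_1$. Moreover, $B_i/n-r_i\le K_i\le2B_i+r_i$.

(ii) $\|x\|_\tau$ is locally Lipschitz in $(x,\tau)$.

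(iii) For each $x\ne0$ there is a measurable $\sigma$ with $|\sigma|\le1$ and $\int_0^\infty\phi_j\sigma=x_j/\|x\|_\tau$ for all $j$.

***Proof:*** (i) On the imaginary axis, $\Phi=\sum_jq_jF_j$ is bounded by $\|\sum_jq_j\phi_j\|_1$, and $\mathcal B=\prod_j(\tau_js-1)/(\tau_js+1)$ has modulus one. The ratio $\Phi/\mathcal B$ has no pole in the closed left half-plane and vanishes at infinity. Its modulus at $-1/\tau_i$ is $|q_i|/(2B_i)$, so the maximum principle gives the first claim. Since $m_i^\top q=q_i-r_i\Phi(0)$, the upper bound on $K_i$ follows.

For the lower bound, take $\Phi=1-\mathcal B$, for which $|q_i|=2B_i$. It suffices to show that its impulse response has $L^1$ norm at most $2n$. This is a case of a bound in [18], and we include the argument.

Put $\xi_j=\sqrt{2/\tau_j}$, and let $A$ be lower triangular with $A+A^\top=-\xi\xi^\top$. Then

$$1-\xi^\top(s-A)^{-1}\xi=\frac{\det(s+A^\top)}{\det(s-A)}=\mathcal B,$$

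and both Gramians of $(A,\xi,\xi^\top)$ equal the identity. By the Cauchy–Schwarz inequality,

$$\int_0^\infty|\xi^\top e^{At}\xi|\,dt\le2\int_0^\infty|e^{A^\top t}\xi|\,|e^{At}\xi|\,dt\le2n.$$

(ii) The map $\tau_j\mapsto\phi_j\in L^1$ is locally Lipschitz. By (i), the norms $\|\sum_jq_j\phi_j\|_1$ at nearby $\tau,\tau'$ therefore differ by a factor $1+O(|\tau-\tau'|)$. The same holds for their dual norms.

(iii) The functional $\sum_jq_j\phi_j\mapsto x^\top q/\|x\|_\tau$ has norm one. By the Hahn–Banach theorem it extends to a norm-one functional on $L^1$, which is represented by such a $\sigma$. ∎

For $q\in\mathbb R^n$ with $|q_j|R_j<1$, define a plant $\mathcal P_q$ by dividing $L_j,R_j,E_j$ by $1+q_jR_j$ and replacing $f$ with $f-V^*\sum_jq_j$. This adds $q_j$ to $1/R_j$ and preserves $\tau_j$ and $E_j/R_j$. In a ZIP load, only $I_l$ changes. For small $q$, Assumption 1 is preserved.

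**Theorem 1.** Suppose that a voltage-only controller, applied to $\mathcal P$ with $d=0$, has a solution on $[0,\infty)$ satisfying (3).

(i) Let $\tau_i=\tau_j$ for some $i\ne j$, and let $\mathcal E_i=0$ for this solution. Then there are plants arbitrarily close to $\mathcal P$, with the same load and $d=0$, on which the controller has a solution with $\mathcal E_i>0$.

(ii) Let the time constants be pairwise distinct, and let $2B_jR_j\delta<w$ for all $j$. For each $i$, there are $q$ with $|q_j|\le2B_j\delta/w$ and a Lipschitz ripple $|d|\le\delta$ such that the controller has a solution on $\mathcal P_q$ with

$$\mathcal E_i\ge K_i\,\frac{v_{\min}\,\delta}{w}.\tag{6}$$

***Proof:*** Along the given solution, define

$$x_j=F_j[V-V^*],\qquad I_j^q=I_j-q_j(V^*+x_j),\qquad d^q=-\sum_jq_jx_j .$$

Since $\tau_j\dot x_j=-x_j+V-V^*$, we have

$$\tau_j\dot I_j^q=-I_j^q+\frac{E_j}{R_j}u_j-\Big(\frac1{R_j}+q_j\Big)V,\qquad C\dot V=\sum_jI_j^q-\Big(f(V)-V^*\sum_jq_j\Big)-d^q .$$

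Thus $(V,I^q)$ solves the equations of $\mathcal P_q$ with the same input $u$. The controller sees the same voltage, so this is a closed-loop solution. By (3), $d^q$ is Lipschitz and $|d^q|\le w\|\sum_jq_j\phi_j\|_1$.

The mean of $V^*+x_j$ over $[0,t]$ equals the mean of $V$ minus $\tau_jx_j(t)/t$, and the mean of $V$ exceeds $v_{\min}$. Hence the errors of the solutions built from $q$ and $q'$ satisfy

$$\mathcal E_i(q)+\mathcal E_i(q')\ge v_{\min}\,|m_i^\top(q-q')|.\tag{7}$$

(i) Take $q'=0$ and $q_i=-q_j\ne0$ small, with all other entries zero. Then $d^q=0$, the load is unchanged, and (7) gives $\mathcal E_i(q)\ge v_{\min}|q_i|$.

(ii) Take $q=-q'$ equal to $\delta/w$ times a maximizer in the definition of $K_i$. Both ripples are bounded by $\delta$, and Lemma 1(i) bounds $q$. By (7), one of $\pm q$ satisfies (6). ∎

## III. Control Design

The controller has two parts. A voltage loop makes $V$ follow a reference $\rho$ for any bounded duty-ratio offsets $\nu_i$. A two-step identification, repeated in cycles, chooses $\rho$ and $\nu$.

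We use the unknown normalized parameters

$$S=\sum_j\frac{E_j}{R_j},\quad a_j=\frac{E_j}{SR_j},\quad g_j=\frac1{SR_j},\quad \ell_i=\sum_jm_{ij}g_j,\quad U=V^*\sum_jg_j+\frac{I_L^*}S .$$

They satisfy $\sum_ja_j=1$, $\sum_i\ell_i=0$ and

$$a_iu_i^*=V^*g_i+r_iI_L^*/S=V^*\ell_i+r_iU.\tag{8}$$

### A. Barrier-function-based voltage loop

Let $\psi(t)=w/(1+t)$, let $\eta$ be a scalar controller state, and define

$$Z_1=\tanh^{-1}\frac{V-\rho}{\psi},\qquad Z_2=\eta+Z_1,\qquad\gamma=\cosh^2Z_1 .$$

The control law is

$$\dot\eta=-\kappa Z_2,\qquad \kappa=1+\frac{\gamma^2(1+\eta^2)}{\psi^2},\qquad u_i=\dot\eta+\eta+\nu_i.\tag{9}$$

Let $H=(s+1)\sum_ja_jF_j$. From (2) and (1), we get

$$I_i/S\doteq a_i\big((s+1)F_i\big)[\eta]+a_iF_i[\nu_i]-g_iF_i[V],\tag{10}$$

$$H[\eta]+\sum_ja_jF_j[\nu_j]-\sum_jg_jF_j[V]\doteq\frac{C\dot V+f(V)+d}S.\tag{11}$$

Each $F_j$ has positive real part in the closed right half-plane, and $H(\infty)>0$. Hence $H^{-1}$ is stable and proper. Also $H(0)=1$.

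**Lemma 2.** Let $\nu$ be bounded and piecewise continuous. Let $\rho$ be smooth, with $\dot\rho,\ddot\rho$ bounded and $|\rho-V^*|+\psi\le w$. Suppose $|V(0)-\rho(0)|<\psi(0)$.

(i) The solution exists for all $t\geq0$ and satisfies (3). The signals $I_i,\eta,u_i$ are bounded, and $|V-\rho|+|\dot V-\dot\rho|=O(1/t)$.

(ii) If $d=0$, $\nu$ converges and $\dot\rho,\ddot\rho\to0$, then $\dot\eta\to0$.

***Proof:*** Consider the maximal solution in the region $|V-\rho|<\psi$, where (3) holds. Write $H^{-1}=1/H(\infty)+N$ with $N$ strictly proper, so that $N[\dot V]\doteq(sN)[V]$. Applying $H^{-1}$ to (11) gives

$$\dot V=b\eta+D,\qquad b=SH(\infty)/C>0.$$

Up to a free response, $D$ is a sum of stable proper filters applied to $V,f(V),d$ and stable strictly proper filters applied to $\nu$. Therefore $D$ and $D_1=D-\dot\rho-\dot\psi\tanh Z_1$ are bounded. Differentiating $V-\rho=\psi\tanh Z_1$ yields

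$$\dot Z_1=\frac\gamma\psi(b\eta+D_1)=\frac\gamma\psi(-bZ_1+bZ_2+D_1).\tag{12}$$

For $W_1=Z_2^2/2$, Young's inequality gives

$$\dot W_1\le-Z_2^2+(b^2+D_1^2)/4 .$$

So $Z_2$ is bounded, and by (12) so is $Z_1$. Hence $\eta$ and $\dot V$ are bounded, and (10) bounds the currents. The solution is therefore global.

It remains to bound $\dot\eta$. Since $V,f(V),d$ are Lipschitz, $\dot D$ is essentially bounded. So is

$$\dot D_1=\dot D-\ddot\rho-\ddot\psi\tanh Z_1-(\dot\psi/\psi)(b\eta+D_1).$$

Put $Y_1=(D_1-bZ_1)/\psi$ and $Y_2=Z_2/\psi^2$. Then $b\eta+D_1=\psi(Y_1+b\psi Y_2)$, and

$$\psi\dot Y_1=-\dot\psi Y_1+\dot D_1-b\gamma(Y_1+b\psi Y_2),$$

$$\psi^2\dot Y_2=-(\kappa\psi^2+2\psi\dot\psi)Y_2+\gamma(Y_1+b\psi Y_2).$$

Here $\kappa\psi^2\ge\gamma\ge1$ and $\psi,\dot\psi\to0$. Let $W_2=\max(|Y_1|,|Y_2|/2)$. For almost all large $t$,

$$\psi\tfrac{d}{dt}|Y_1|\le-\tfrac b2W_2+|\dot D_1|\quad\text{if }|Y_1|=W_2>0,$$

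$$\psi^2\tfrac{d}{dt}|Y_2|\le-\tfrac12W_2\quad\text{if }|Y_2|=2W_2>0.$$

Thus, for almost all large $t$, we have $\dot W_2\le-W_2$ whenever $W_2>4|\dot D_1|/b$. It follows that $Y_1$ and $Y_2$ are bounded. Since $\kappa\psi^2$ is bounded, so is $\dot\eta=-\kappa\psi^2Y_2$. Moreover,

$$\dot V-\dot\rho=\dot\psi\tanh Z_1+\psi(Y_1+b\psi Y_2)=O(1/t),$$

which proves (i).

In case (ii), $\dot V\to0$. Hence $\dot D$ and $\dot D_1$ tend to zero outside a null set. The same differential inequality gives $W_2\to0$, and so $\dot\eta\to0$. ∎

### B. First step of identification: duty-ratio tests

Cycle $k=1,2,\dots$ consists of $3n-1$ test slots followed by $k$ rest slots. Each slot has length $T=2\pi k$, and inside a slot $t\in[0,T]$ denotes local time. The probing amplitude $\epsilon=\epsilon_k$ is either $1/(k+1)$ for all $k$ or $k/(k+1)$ for all $k$.

Unless stated otherwise, $\rho=V^*$ and $\nu=\bar\nu$. The stored vector $\bar\nu\in[0,1]^n$ is initially arbitrary. Fix any $\alpha>0$.

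The first slot has no probing, and we record $\hat\eta_0=\eta(T)$. Then, for each $j=1,\dots,n$, one slot uses $\nu_j=\bar\nu_j+\alpha\epsilon(1+\cos t)$, and we record

$$\hat a_j=\frac1{2\pi\alpha\epsilon}\int_{T-2\pi}^T(\hat\eta_0-\eta)\,dt,\qquad \hat z_j=\frac1{\pi\alpha\epsilon}\int_{T-2\pi}^T(\hat\eta_0-\eta)e^{-\iota t}\,dt.\tag{13}$$

With $j'$ the cyclic successor of $j$, we compute

$$\hat\zeta_j=\frac{\hat z_j\hat a_{j'}}{\hat z_{j'}\hat a_j},\qquad\hat\tau_j=\frac{\operatorname{Re}\hat\zeta_j-1}{\operatorname{Im}\hat\zeta_j},\qquad\hat U=\hat\eta_0+\sum_j\hat a_j\bar\nu_j.\tag{14}$$

The cycle is *valid* if these quantities are defined, all $\hat a_j$ and $\hat\tau_j$ are positive, and the $\hat\tau_j$ are pairwise distinct. Otherwise, the remaining slots have no probing and $\bar\nu$ is kept. In a valid cycle, $\hat\phi_j$ and $\hat H$ denote $\phi_j$ and $H$ formed from the estimates.

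### C. Second step of identification: voltage tests

Fix a smooth probability density $\chi$ with compact support in $(0,1)$. Put

$$h=\sqrt{w/V^*},\qquad\chi_h(t)=\chi(t/h)/h,\qquad \hat X_j=\int\chi_h(t)e^{-t/\hat\tau_j}dt,\qquad\hat K_i=\big\|(m_{ij}/\hat X_j)_j\big\|_{\hat\tau}.$$

By Lemma 1(iii), we can choose $\sigma_i$ with $|\sigma_i|\le1$ and $\int\hat\phi_j\sigma_i=m_{ij}/(\hat X_j\hat K_i)$ for all $j$. Define the pulse

$$p_i=\chi_h*(\sigma_i\mathbf 1_{[0,T-h]}).$$

It is smooth and compactly supported in $(0,T)$. It satisfies $|p_i|\le1$, $|\dot p_i|\le\|\dot\chi\|_1/h$ and $|\ddot p_i|\le\|\ddot\chi\|_1/h^2$. Since $\int\hat\phi_jp_i=\hat X_j\int_0^{T-h}\hat\phi_j\sigma_i$, we have

$$\Big|\int\hat\phi_jp_i-\frac{m_{ij}}{\hat K_i}\Big|\le e^{-(T-h)/\hat\tau_j}.\tag{15}$$

For each $i<n$, two slots use the references $\rho=V^*\pm\epsilon w\,p_i(T-t)$. Let $\Delta_i(t)$ be the value of $\eta$ in the plus slot minus its value in the minus slot. We set

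$$\hat\ell_i=\frac{\hat K_i}{2\epsilon w}\hat H[\Delta_i](T)\quad(i<n),\qquad\hat\ell_n=-\sum_{i<n}\hat\ell_i.\tag{16}$$

Following (8), the stored offsets are replaced at the start of the rest slots by

$$\bar\nu_i^+=\operatorname{sat}_{[0,1]}\frac{V^*\hat\ell_i+r_i\hat U}{\hat a_i}.\tag{17}$$

**Theorem 2.** Under Assumption 1, consider (1), (2) with the controller (9), (13)–(17). Let $|V(0)-V^*|<w$, with arbitrary $I_i(0)$ and $\eta(0)$.

(i) The solution is global, $I_i,\eta,u_i$ are bounded, and (3) holds.

(ii) Let the time constants be pairwise distinct, $d=0$ and $\epsilon_k=1/(k+1)$. Then (4) holds and $u_i\to u_i^*$.

(iii) Let the time constants be pairwise distinct and $\epsilon_k=k/(k+1)$. There are $c_0,c>0$ such that, whenever $\delta\le c_0w$,

$$\mathcal E_i\le\Big(K_i+c\sqrt{w/V^*}\Big)\frac{V^*\delta}{w}\quad(i<n),\qquad\mathcal E_n\le\sum_{i<n}\mathcal E_i.\tag{18}$$

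The constants do not depend on $w$, $\delta$, $d$ or the initial state. They can be kept fixed under small changes of $C,L_j,R_j,E_j$ and small constant shifts of $f$.

***Proof:*** Put $y=\rho-V^*$. Whatever the estimates are, $\nu$, $\dot y$ and $\ddot y$ obey bounds independent of $k$. During the voltage tests of cycle $k$, we have $\psi\le w/(k+1)$ and $|y|\le wk/(k+1)$. At other times $y=0$. Thus Lemma 2 applies and gives (i).

We treat (ii) and (iii) together, taking $\delta=0$ in (ii). In both cases $\delta/\epsilon=\delta+o(1)$. The symbol $o(\cdot)$ refers to $k\to\infty$ along the given solution.

From now on, $c$ and the constants in $O(\cdot)$ have the uniformity stated in (iii). Apart from fixed design constants, they involve only:

- bounds on the circuit parameters and on the gains of fixed stable filters;
- the gaps between the $\tau_j$;
- the Lipschitz constant of $f$ on $[V^*/2,3V^*/2]$.

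Two facts are used repeatedly. First, all signals entering the filters are bounded. Hence inputs older than $T/2$ contribute an amount exponentially small in $k$, which is $o(\epsilon)$. Second, stable filters preserve decay of order $1/t$ in absolute time. Cycle $k$ starts at a time of order $k^3$, so such terms are also $o(\epsilon)$.

By Lemma 2(i), we may therefore replace $V$ with $\rho$ in (11):

$$H[\eta]+\sum_ja_jF_j[\nu_j]-\sum_jg_jF_j[y]=U+\frac{C\dot y+f(V^*+y)-f(V^*)+d}S+o(\epsilon).\tag{19}$$

The remainder is still $o(\epsilon)$ after $H^{-1}$ is applied.

*Duty-ratio tests.* Let $\eta_0=U-\sum_ja_j\bar\nu_j$ and $z_j=a_jF_j(\iota)/H(\iota)$. Applying $H^{-1}$ to (19) gives $\hat\eta_0=\eta_0+O(\delta)+o(\epsilon)$. In the second half of test $j$, it gives

$$\eta=\eta_0-\alpha\epsilon\big(a_j+\operatorname{Re}(z_je^{\iota t})\big)+O(\delta)+o(\epsilon).$$

By (13) and (14), $\hat a_j$, $\hat z_j$ and $\hat U$ differ from $a_j$, $z_j$ and $U$ by $O(\delta)+o(1)$. The exact values satisfy

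$$\frac{z_ja_{j'}}{z_{j'}a_j}=\frac{1+\iota\tau_{j'}}{1+\iota\tau_j}=1+\frac{(\tau_{j'}-\tau_j)(\tau_j+\iota)}{1+\tau_j^2}.$$

Since $\tau_{j'}\ne\tau_j$, formula (14) is smooth near these values and returns $\tau_j$ at them. Hence, for small $c_0$, every late cycle is valid and

$$|\hat a-a|+|\hat\tau-\tau|+|\hat U-U|\le c\delta+o(1).\tag{20}$$

Using $e^{-h/\hat\tau_j}\le\hat X_j\le1$, Lemma 1(ii) and (15), we obtain

$$\hat K_i\le K_i+c(h+\delta)+o(1),\qquad\int\phi_jp_i=\frac{m_{ij}}{\hat K_i}+O(\delta)+o(1).\tag{21}$$

*Voltage tests.* At the end of each voltage test, $y=\dot y=0$. The capacitance and the load curve therefore drop out of (19). Let $d^\pm$ be the ripple at the ends of the two slots for index $i$. Subtracting (19) at these two instants gives

$$H[\Delta_i](T)=2\epsilon w\sum_jg_j\int\phi_jp_i+\frac{d^+-d^-}S+o(\epsilon).$$

With (21) and $|d^+-d^-|\le2\delta$, this implies

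$$\Big|\frac{H[\Delta_i](T)}{2\epsilon w}-\frac{\ell_i}{\hat K_i}\Big|\le\frac\delta{Sw}+c\delta+o(1).\tag{22}$$

Next, we replace $H$ with $\hat H$. During the tests, $|y|\le\epsilon w$ and $|\dot y|\le c\epsilon w/h$. Applying $H^{-1}$ to (19) shows that

$$|\Delta_i|\le c(\epsilon w/h+\delta)+o(\epsilon)\quad\text{on }[T/2,T].$$

By (20), the $L^\infty$ gain of $\hat H-H$ is at most $c\delta+o(1)$, and its impulse response decays at a uniform exponential rate. Hence

$$\frac{|(\hat H-H)[\Delta_i](T)|}{2\epsilon w}\le c\delta\Big(\frac1h+\frac\delta w\Big)+o(1).\tag{23}$$

Combining (16) and (21)–(23) gives, for $i<n$,

$$|\hat\ell_i-\ell_i|\le\frac\delta{Sw}\big(K_i+c(h+\delta)\big)\Big(1+c\Big(w+\frac wh+\delta\Big)\Big)+o(1).$$

Since $w=V^*h^2$ and $\delta\le c_0w$, this reduces to

$$|\hat\ell_i-\ell_i|\le(K_i+ch)\frac\delta{Sw}+o(1)\qquad(i<n).\tag{24}$$

*Offset update.* By (8), (20) and (24), the argument of the saturation in (17) is within $c\delta/w+o(1)$ of $u_i^*\in(0,1)$, for every $i\le n$. For small $c_0$, the saturation is thus eventually inactive. The errors $e_i=a_i(\bar\nu_i^+-u_i^*)$ then satisfy

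$$e_i=V^*(\hat\ell_i-\ell_i)+O(\delta)+o(1),\qquad\sum_ie_i=O(\delta)+o(1),\tag{25}$$

where the second relation uses $\sum_i\hat\ell_i=\sum_i\ell_i=0$.

*Part (ii).* Here (24) and (25) give $\bar\nu\to u^*$. Since $\epsilon_k\to0$, also $\nu\to u^*$ and $y,\dot y,\ddot y\to0$. Thus $V\to V^*$. Since $\sum_ja_ju_j^*=U$, equation (19) gives $\eta\to0$. Then (10) and (8) give $I_i\to r_iI_L^*$, and Lemma 2(ii) gives $u_i\to u_i^*$.

*Part (iii).* From the middle of the first rest slot to the end of the cycle, (19) and (25) give

$$\eta=-\sum_je_j+O(\delta)+o(1)=O(\delta)+o(1).$$

In all rest slots after the first, (10) and (8) then give $I_i=r_iI_L^*+Se_i+O(\delta)+o(1)$. By (25),

$$I_i-r_iI_t=SV^*(\hat\ell_i-\ell_i)+O(\delta)+o(1).$$

This holds in all but $3n$ of the $3n-1+k$ slots of cycle $k$. The exceptional times have density zero, and the currents are bounded, so these times do not affect $\mathcal E_i$. Now (24) and $\delta=h^2V^*\delta/w$ give (18) for $i<n$. The bound on $\mathcal E_n$ follows from $\sum_i(I_i-r_iI_t)=0$. ∎

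The two theorems determine the optimal error to leading order.

**Corollary 1.** Let $\mathcal P$ satisfy Assumption 1 and have pairwise distinct time constants. Let $\mathcal N$ be a sufficiently small neighborhood of $\mathcal P$ among plants with the same time constants and with load curves that differ by a constant.

Consider the voltage-only controllers that ensure (3) for all plants in $\mathcal N$, all initial states with $|V(0)-V^*|<w$ and all Lipschitz ripples $|d|\le\delta$. Let $\mathcal E_i^{\rm opt}$ be the infimum over these controllers of the worst-case $\mathcal E_i$. There are $c_0,c>0$ such that, for every $i$ and $0<\delta\le c_0w$,

$$K_i\Big(1-\frac w{V^*}\Big)\le\frac{w\,\mathcal E_i^{\rm opt}}{V^*\delta}\le K_i+c\sqrt{\frac w{V^*}} .$$

***Proof:*** For small $c_0$, Theorem 1(ii) applies and its plants lie in $\mathcal N$. This gives the lower bound. For the upper bound, renumber the converters so that $i\ne n$ and apply Theorem 2(iii). ∎

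**Remark 1.** Theorem 2 remains valid under finitely many jumps of the load or the circuit parameters, with (ii) and (iii) referring to the final plant. Indeed, $|V-\rho|<\psi$ holds at each jump, so the proof of Lemma 2 can be restarted there. The rest of the proof uses only late cycles.

**Remark 2.** If the $E_j$ are measured, then $g_j=a_j/E_j$. One can omit $\hat\tau$ and the voltage tests, and use $\hat\ell_i=\sum_jm_{ij}\hat a_j/E_j$, in the spirit of [8]. The same proof gives $\mathcal E_i\le c\delta$ for small $\delta$ and arbitrary time constants. Thus the factor $V^*/w$ comes from removing the current sensors and the input-voltage sensors together.

**Remark 3.** The controller is meant to establish what is achievable. Its inputs are bounded, but its gain $\kappa$ grows like $t^2$. We claim no robustness to measurement noise or to duty-ratio saturation. Theorem 1 applies to saturated controllers as well.

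## IV. Numerical Results

The following values are evaluations of the formulas above, not simulations.

The test system of [6] has $R_i=0.1\ \Omega$, $L=(1.3,1.2,1.6,1.4)$ mH and $r=(0.4,0.3,0.2,0.1)$. Its operating data are $V^*=12$ V, $w=0.2$ V and $I_L^*=27$ A. The time constants $(13,12,16,14)$ ms are distinct. By Theorem 2(ii), all four current sensors are redundant when there is no ripple.

However,

$$B=(6525,\,2275,\,1015,\,5265),$$

and Lemma 1 gives $K_1>1630$. For $\delta=10\ \mu$A, the hypothesis of Theorem 1(ii) holds, and (6) gives $\mathcal E_1>0.96$ A. The target current of this converter is $10.8$ A. Every voltage-only controller that respects the window on the nominal plant incurs this error on some plant whose parameters are within 7% of the nominal ones.

Well-separated time constants behave much better. Let $n=2$, $r_1=r_2=1/2$ and $\tau_2=2\tau_1$. Take $\sigma=1$ before $t_0$ and $\sigma=-1$ after it, where $e^{-t_0/\tau_2}=(\sqrt5-1)/2$. Then

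$$\int\phi_1\sigma=-\int\phi_2\sigma=\sqrt5-2 .$$

Since $\sigma$ is the sign of a combination of $\phi_1$ and $\phi_2$, it is extremal for (5). Thus $K_1=K_2=(2+\sqrt5)/2$. For the same window, the leading-order ripple amplification $K_iV^*/w$ is about $127$, compared with more than $96{,}000$ in the first example.

## V. Conclusion

In this paper, we studied parallel buck converters with unknown parameters, a constrained bus voltage and a single voltage sensor. In the averaged model with exact measurement and unsaturated duty ratios, one controller achieves exact sharing for all undisturbed plants that satisfy Assumption 1 and have distinct time constants. No controller does so throughout a neighborhood of a plant with two equal time constants. For a narrow window and small ripple, the optimal time-averaged sharing error is $K_iV^*\delta/w$ to leading order. Tightening the voltage window therefore worsens the achievable sharing, and so does matching the time constants of the converters.
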